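# Exact Worst-Case Rates of Unpenalized Successive Approximations for Convex Stochastic Linear-Quadratic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of successive approximations (MSA) of Ji and Xu minimizes a Hamiltonian corrected by the second-order adjoint process and adds no penalty term. They obtained the rate $m^{-1/2}$ for linear-quadratic systems with no control in the drift and no state in the diffusion. This paper treats general linear-quadratic systems with convex costs, a compact convex control domain and uniformly bounded data. On this class the worst-case error of their algorithm after $m$ iterations has exact order $m^{-1/3}$, already with three states and a scalar control. We then allow every update that moves the control towards the minimizer with a deterministic time-dependent weight. This includes spike variations on arbitrary measurable time sets and convex combinations. When the dimension is unrestricted, no choice of weights improves on the worst-case order $m^{-1/2}$, and no choice passing their descent test improves on $m^{-1/3}$. Without the test, simple prescribed weights attain $m^{-1/2}$ for the best iterate.

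**MSC2020 subject classification:** 93E20, 49M05, 49N10, 60H10, 90C60

## 1 Introduction

The method of successive approximations turns the maximum principle into an algorithm. Each iteration solves the state and adjoint equations for the current control and then minimizes a Hamiltonian pointwise. Passing directly to the minimizer may increase the cost, so one either penalizes the Hamiltonian or moves only part of the way. This paper asks how fast the second remedy can converge when the diffusion is controlled.

We consider the cost functional

$$
J(u)=\mathbb E\Big[\tfrac12\langle \Gamma X^u(T),X^u(T)\rangle+\int_0^T\Big(\tfrac12\langle GX^u,X^u\rangle+g(t,u)\Big)dt\Big]\tag{1.1}
$$

subject to

$$
dX^u=(AX^u+Bu+b_0)\,dt+(CX^u+Du+\sigma_0)\,dW,\qquad X^u(0)=x_0.\tag{1.2}
$$

The coefficients are deterministic functions of time, and the controls take values in a compact set $U$. Write $\operatorname{gap}(u)=J(u)-\inf J$. Let $H$ be the Hamiltonian, and let $(p^u,q^u)$ and $P$ be the first- and second-order adjoint processes. Peng's maximum principle [12] suggests finding a control $v$ from

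$$
H(t,X^u,p^u,q^u,v)+\tfrac12\big\langle PD(v-u),D(v-u)\big\rangle\longrightarrow\min_{v\in U}.\tag{1.3}
$$

Let $\mu(u)\le0$ be the minimum in (1.3) minus the value at $v=u$, integrated over $[0,T]\times\Omega$. We study the updates

$$
u^{k+1}(t)=u^k(t)+\alpha_k(t)\big(v^k(t)-u^k(t)\big),\qquad \alpha_k:[0,T]\to[0,1]\ \text{deterministic}.\tag{1.4}
$$

For deterministic systems, such schemes go back to Krylov, Chernousko and Lyubushin; see [2]. As recalled in [5], an $m^{-1}$ rate is known there for linear systems with convex terminal cost. Ji and Xu [5] introduced (1.3) to handle controlled diffusions and non-convex $U$. Their weight $\alpha_k$ is the indicator of a dyadic interval, whose length is halved until the descent test

$$
J(u^{k+1})-J(u^k)\le\theta\,\frac{\mu(u^k)}{T}\int_0^T\alpha_k(t)\,dt\tag{1.5}
$$

holds with $\theta=\frac12$. They proved $\operatorname{gap}(u^m)=O(m^{-1/2})$ when $B=C=0$, allowing non-convex $U$ and a diffusion nonlinear in $u$. For general convex data they state no rate. Their descent and near-optimality inequalities, which we do not use, would combine to give $m^{-1/5}$. More recently, Ji and Liu [4] combined (1.3) with weights constant in time on a convex domain. They showed, under structural conditions, that the cost decreases and $\mu(u^m)\to0$.

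The other remedy is the modified MSA of Kerimkulov, Šiška and Szpruch [6]. In the form studied by Sethi and Šiška [13], it replaces the quadratic term in (1.3) by $\frac\rho2|v-u|^2$. On convex problems, penalized schemes of this kind have rate $m^{-1}$; see [7] and Remark 3.4.

Two questions follow. Does the rate $m^{-1/2}$ of [5] extend to the full system (1.2)? Can better perturbation sets or step sizes recover $m^{-1}$ while keeping (1.3)?

Our main contribution is that both answers are negative, even for convex $U$ and convex costs. For such problems, with data bounded by a fixed constant $K\ge4$ as in Assumption 2.1, we determine the worst-case order of $\min_{k\le m}\operatorname{gap}(u^k)$.

| Weights in (1.4) | Exact order | Upper bound | Lower bound |
|---|---|---|---|
| Those of the algorithm in [5] | $m^{-1/3}$ | Theorem 3.2(i) | Theorem 4.5 |
| The best satisfying (1.5), for fixed $\theta\in(0,\frac12]$ | $m^{-1/3}$ | Theorem 3.2(i) | Theorem 4.1(ii) |
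| The best of all | $m^{-1/2}$ | Theorem 3.2(ii) | Theorem 4.1(i) |

Thus the exponent $1/2$ is the limit for the whole family (1.3)–(1.4), and reaching it requires giving up the descent test. The last two lower bounds hold for every selection of minimizers, and for weights chosen with full knowledge of the problem. We know of no earlier lower bound for this family.

As is usual in worst-case complexity, the hard problem depends on $m$. Its dimension grows polynomially with $m$ in Theorem 4.1 and equals three in Theorem 4.5. The lower bounds limit any result for general compact domains, whereas our upper bounds need convexity of $U$.

The slowdown arises because the quadratic term in (1.3) acts only on the directions seen by the diffusion. In those directions $v$ can stay very close to $u$, so the control must be renewed many times. In the other directions $v$ jumps to extreme points, so each useful renewal takes many iterations. Our examples force these two counts to multiply.

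Two ingredients come from convex optimization. Counting unused vertices of a simplex is the standard device in lower bounds for the Frank–Wolfe method [3, 8]. The Lyapunov function in Theorem 3.2(ii) is of the kind used for randomized coordinate descent [10, 9]. That prescribed steps can outperform a line search is also known for the Frank–Wolfe method [14].

Section 2 formulates the problem and recalls the algorithm. Section 3 proves an error estimate and the upper bounds. Section 4 proves the lower bounds and ends with the three-dimensional example.

## 2 Preliminaries

### 2.1 Basic settings

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. Vectors carry the Euclidean norm and matrices the operator norm. For a positive semidefinite matrix $P$, put $|x|_P^2=\langle Px,x\rangle$. The Lebesgue measure of a set $E$ is $|E|$. Relations between processes hold $dt\otimes d\mathbb P$-almost everywhere.

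The symbols $c,c_0,c_1,\Lambda$ denote positive constants depending only on the number $K$ below, and in particular not on the dimensions. The constant $c$ may change between occurrences.

### 2.2 Problem formulation

We minimize (1.1) over the set $\mathcal U[0,T]$ of progressively measurable $U$-valued processes.

**Assumption 2.1.**

(i) $U$ is nonempty, compact and convex.

(ii) All coefficients are deterministic and measurable. The matrices $\Gamma$ and $G(t)$ are symmetric and positive semidefinite, and $g(t,\cdot)$ is convex and continuous.

(iii) The horizon $T$ and the norms of $x_0,A,B,C,D,b_0,\sigma_0,G,\Gamma$ are at most $K$. Also $|a|\le K$ and $|g(t,a)|\le K$ for $a\in U$.

The functional $J$ is convex and continuous on a bounded closed convex subset of $L^2$, so an optimal control $\bar u$ exists. The adjoint equations are

$$
dp^u=-(A^\top p^u+C^\top q^u+GX^u)\,dt+q^u\,dW,\qquad p^u(T)=\Gamma X^u(T),\tag{2.1}
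$$

$$
-\dot P=A^\top P+PA+C^\top PC+G,\qquad P(T)=\Gamma.\tag{2.2}
$$

By Itô's formula, $\langle P(t)x,x\rangle=\mathbb E\big[|\xi(T)|_\Gamma^2+\int_t^T|\xi|_G^2\big]$, where $d\xi=A\xi\,dt+C\xi\,dW$ and $\xi(t)=x$. Hence $0\le P(t)\le cI$.

For $a\in U$, the increment of the function minimized in (1.3) is

$$
\Delta_u(t,a)=\langle B^\top p^u+D^\top q^u,a-u\rangle+g(t,a)-g(t,u)+\tfrac12|D(a-u)|_P^2.\tag{2.3}
$$

Let $v\in\mathcal U[0,T]$ be any pointwise minimizer of $\Delta_u(t,\cdot)$; one exists by measurable selection. Put

$$
r_u(t)=-\mathbb E\,\Delta_u(t,v(t))\ge0,\qquad \mu(u)=-\int_0^Tr_u(t)\,dt.
$$

A *weight* is a measurable function $\alpha:[0,T]\to[0,1]$. We write $\|\alpha\|_1=\int_0^T\alpha\,dt$ and $u_\alpha=u+\alpha(v-u)$. For $\alpha=1_E$, this is the spike variation on $E$. A *run* is any sequence (1.4), with arbitrary weights and arbitrary choices of minimizers.

Call an interval $E$ *eligible* for $u$ if $\int_Er_u\,dt\ge|E|\,|\mu(u)|/T$. Every partition of $[0,T]$ into intervals contains an eligible one.

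**Algorithm 1** (Ji and Xu [5], without a stopping tolerance). Given $u^k$, put $u^{k+1}=u^k$ if $\mu(u^k)=0$. Otherwise start with $N=1$ and proceed as follows.

1. Divide $[0,T]$ into $2^{N-1}$ equal intervals. The *candidate* $E$ is the leftmost eligible one.
2. If $\alpha_k=1_E$ satisfies (1.5) with $\theta=\frac12$, accept it. Otherwise increase $N$ by one and return to step 1.

## 3 The algorithm and its upper bounds

### 3.1 An error estimate

The next estimate gives up a quarter of the predicted decrease in exchange for a quadratic remainder.

**Proposition 3.1.** *Under Assumption 2.1, every $u\in\mathcal U[0,T]$ and every weight $\alpha$ satisfy*

$$
J(u_\alpha)-J(u)\le-\frac34\int_0^T\alpha\,r_u\,dt+c_0\|\alpha\|_1^2.\tag{3.1}
$$

For the proof we need an exact expansion. Given $u,u'\in\mathcal U[0,T]$, put $\hat u=u'-u$, $\xi=X^{u'}-X^u$ and

$$
\mathcal L_u(u')=\mathbb E\int_0^T\big[\langle B^\top p^u+D^\top q^u,\hat u\rangle+g(t,u')-g(t,u)\big]dt.
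$$

Itô's formula for $\langle p^u,\xi\rangle$ and for $|\xi|_P^2$ gives

$$
J(u')-J(u)=\mathcal L_u(u')+\tfrac12\mathbb E\Big[|\xi(T)|_\Gamma^2+\int_0^T|\xi|_G^2\,dt\Big],\tag{3.2}
$$

$$
\mathbb E|\xi(t)|_{P(t)}^2+\mathbb E\int_0^t|\xi|_G^2=\mathbb E\int_0^t\big[|D\hat u|_P^2+2\langle P\xi,B\hat u\rangle+2\langle PC\xi,D\hat u\rangle\big].\tag{3.3}
$$

Consequently,

$$
J(u')-J(u)=\mathbb E\int_0^T\Delta_u(t,u')\,dt+\mathcal R,\qquad
\mathcal R=\mathbb E\int_0^T\big[\langle P\xi,B\hat u\rangle+\langle PC\xi,D\hat u\rangle\big]dt.\tag{3.4}
$$

*Proof of Proposition 3.1.* The function $a\mapsto\Delta_u(t,a)-\frac12|Da|_P^2$ is convex, and $v$ minimizes $\Delta_u(t,\cdot)$ on a convex set. Therefore

$$
\Delta_u(t,a)\ge\Delta_u(t,v)+\tfrac12|D(a-v)|_P^2,\qquad a\in U.\tag{3.5}
$$

Take $u'=u_\alpha$ and set

$$
\varepsilon=\|\alpha\|_1,\qquad \delta^2=\mathbb E\int_0^T\alpha|D(v-u)|_P^2\,dt,\qquad \beta^2=\sup_t\mathbb E|\xi(t)|_{P(t)}^2.
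$$

With $a=u$, (3.5) gives $\delta^2\le2\int\alpha r_u\,dt$. Since $|\hat u|\le2K\alpha$, the standard estimate for linear SDEs gives $\sup_t\mathbb E|\xi(t)|^2\le c\varepsilon$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\int_0^T|\langle P\xi,B\hat u\rangle|\,dt\le c\varepsilon\beta,\qquad
\mathbb E\int_0^T|\langle PC\xi,D\hat u\rangle|\,dt\le\Big(\int_0^T\alpha\,\mathbb E|C\xi|_P^2\,dt\Big)^{1/2}\delta\le c\varepsilon\delta.
$$

Now (3.3) yields $\beta^2\le\delta^2+c\varepsilon(\beta+\delta)$, so $\beta\le\delta+c\varepsilon$. It follows that

$$
|\mathcal R|\le c\varepsilon(\delta+\varepsilon)\le\tfrac18\delta^2+c_0\varepsilon^2\le\tfrac14\int_0^T\alpha r_u\,dt+c_0\varepsilon^2.
$$

Convexity gives $\Delta_u(t,u_\alpha)\le\alpha\Delta_u(t,v)$. Inserting both bounds in (3.4) proves (3.1). ∎

### 3.2 Convergence rates

**Theorem 3.2.** *Suppose Assumption 2.1, and let $u^0\in\mathcal U[0,T]$ and $m\ge1$.*

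*(i) Algorithm 1 is well defined and satisfies $\operatorname{gap}(u^m)\le c\,m^{-1/3}$.*

*(ii) Put $\ell=\lceil\sqrt m\,\rceil$. Every run with $\alpha_k\equiv1/\ell$ satisfies*

$$
\min_{k<m}\operatorname{gap}(u^k)\le c\,m^{-1/2}.
$$

*The same bound holds in expectation for $\alpha_k=1_{E_k}$, where the $E_k$ are drawn uniformly from a partition of $[0,T]$ into $\ell$ equal intervals, independently of each other and of $W$.*

*Proof.* Define the seminorm $\|w\|_*^2=\mathbb E\int_0^T|Dw|_P^2\,dt$. Choose $\Lambda$ bounding both $\operatorname{gap}(u)$ and $\|u-\bar u\|_*^2$ on $\mathcal U[0,T]$. By (2.3) and (3.2),

$$
\mathbb E\int_0^T\Delta_u(t,u')\,dt=\mathcal L_u(u')+\tfrac12\|u'-u\|_*^2,\qquad \mathcal L_u(\bar u)\le-\operatorname{gap}(u).\tag{3.6}
$$

(i) Take $u'=u+\eta(\bar u-u)$ with $\eta=\operatorname{gap}(u)/\Lambda$. Since $\mathcal L_u$ is convex and vanishes at $u$,

$$
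|\mu(u)|\ge\eta\operatorname{gap}(u)-\tfrac12\eta^2\Lambda=\frac{\operatorname{gap}(u)^2}{2\Lambda}.\tag{3.7}
$$

Write $\mu_k=\mu(u^k)$ and $a_k=\operatorname{gap}(u^k)$. If $\mu_k=0$, then $u^k$ is optimal. Otherwise (3.1) shows that a candidate is accepted whenever $|E|\le|\mu_k|/(4c_0T)$. The accepted interval thus has length at least $\min\{T,|\mu_k|/(8c_0T)\}$. By (1.5), (3.7) and $a_k\le\Lambda$,

$$
a_k-a_{k+1}\ge\min\Big\{\frac{|\mu_k|}2,\frac{\mu_k^2}{16c_0T^2}\Big\}\ge c_1a_k^4.
$$

As long as $a_{k+1}>0$, this gives $a_{k+1}^{-3}\ge a_k^{-3}+3c_1$. Hence $a_m\le(3c_1m)^{-1/3}$.

(ii) Let $\mathsf E$ denote averaging over the choice of weights. In both schemes $\|\alpha\|_1=T/\ell$ and $\mathsf E\alpha(t)=1/\ell$ for almost every $t$. Put

$$
\Psi(u)=2\operatorname{gap}(u)+\tfrac12\|u-\bar u\|_*^2.
$$

By (3.1) and convexity of the square,

$$
\mathsf E\Psi(u_\alpha)-\Psi(u)\le\frac1\ell\Big[\tfrac32\mu(u)+\tfrac12\|v-\bar u\|_*^2-\tfrac12\|u-\bar u\|_*^2\Big]+\frac{2c_0T^2}{\ell^2}.
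$$

Integrating (3.5) with $a=\bar u$ and using (3.6) gives

$$
\mu(u)+\tfrac12\|v-\bar u\|_*^2\le-\operatorname{gap}(u)+\tfrac12\|u-\bar u\|_*^2.
$$

As $\mu(u)\le0$, the bracket is at most $-\operatorname{gap}(u)$. Summing over the iterations, we obtain

$$
\frac1m\sum_{k<m}\mathsf E\operatorname{gap}(u^k)\le\frac{\ell\,\Psi(u^0)}m+\frac{2c_0T^2}\ell\le c\,m^{-1/2}.\qquad∎
$$

**Remark 3.3.** If $B=C=0$, then $\mathcal R=0$ in (3.4). Algorithm 1 then accepts $E=[0,T]$ and reaches an optimal control in one iteration. This identity needs no convexity, and it appears in the proof of the $m^{-1/2}$ bound in [5]. If instead $D=0$, then (3.6) gives $|\mu(u)|\ge\operatorname{gap}(u)$, and the proof of (i) yields the rate $m^{-1}$.

**Remark 3.4.** The last term of (3.2) is at most $\frac\rho2\|\hat u\|_{L^2}^2$ when $\rho\ge c$. For such $\rho$, the modified MSA is the proximal gradient method with step $1/\rho$. Its standard analysis [1] shows that $J$ is nonincreasing along the iterates and that

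$$
\operatorname{gap}(u^{k+1})\le\tfrac\rho2\big(\|u^k-\bar u\|_{L^2}^2-\|u^{k+1}-\bar u\|_{L^2}^2\big).
$$

It therefore converges at rate $m^{-1}$, uniformly over all the problems constructed below.

## 4 Lower bounds

### 4.1 Arbitrary weights

As in the classical lower bounds for first-order methods [11], the dimension in the following theorem grows with the number of iterations. It is $O(m^2)$ in (i) and $O(m^2/\theta)$ in (ii).

**Theorem 4.1.** *Let $m\ge1$.*

*(i) There are a problem satisfying Assumption 2.1 with $K=4$, $G=0$, $g=0$, and a constant control $u^0$, such that every run from $u^0$ satisfies*

$$
\min_{k\le m}\operatorname{gap}(u^k)\ge\frac{m^{-1/2}}{5000}.
$$

*(ii) For each $\theta\in(0,1]$ there are a problem satisfying Assumption 2.1 with $K=4$, and a constant control $u^0$, such that every run from $u^0$ obeying (1.5) satisfies*

$$
\min_{k\le m}\operatorname{gap}(u^k)\ge\frac{\theta\,m^{-1/3}}{300}.
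$$

Both parts use one family of problems. Its parameters are positive integers $\ell,\nu$ and numbers $\kappa,\lambda\in[0,1]$. Put $n=2\ell$, $T=3$ and $L=[2,3]$. The control is

$$
u=(s,z,w)\in U=[0,1]\times\mathbb B\times\Sigma,
$$

where $\mathbb B$ is the closed unit ball of $\mathbb R^\nu$, and $\Sigma$ is the simplex of probability vectors $(w_0,\dots,w_n)$. Let $\Pi$ be the projection onto $\mathbb B$. Divide $[0,1]$ into $\nu$ equal intervals, and let $e(t)$ be the $j$-th unit vector of $\mathbb R^\nu$ on the $j$-th interval. Set

$$
\epsilon_i=\frac{2i-n-1}{16n^2},\qquad 1\le i\le n.
$$

These numbers are distinct and nonzero, have sum zero, and satisfy $|\epsilon_i|\le1/(16n)$.

The state consists of $M,Z\in\mathbb R^\nu$ and scalars $O,O',Y_0,\dots,Y_n$, with

$$
\begin{aligned}
dM&=1_{[0,1]}\,e\,s\,dW, & dZ&=1_L(M-z)\,dW,\\
dO&=1_{[1,2]}\big(-\tfrac12O\,dt-O'dW\big), & dO'&=1_{[1,2]}\big(-\tfrac12O'dt+O\,dW\big),\\
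dY_0&=\big(1_Lw_0-\tfrac141_{[0,1]}s\big)dt,\qquad & dY_i&=1_L\big(w_i-\tfrac1{2n}+\epsilon_iO\big)dt\quad(i\ge1).
\end{aligned}
$$

Initially $O=1$, $Y_0=-\frac14$, and the other components vanish. The cost is

$$
J(u)=\mathbb E\Big[\tfrac12|Z(3)|^2+\tfrac\kappa2Y_0(3)^2+\tfrac12\sum_{i=1}^nY_i(3)^2+\lambda\int_0^1(1-s)\,dt\Big].\tag{4.1}
$$

Assumption 2.1 holds with $K=4$. We start from $s^0=0$, $z^0=0$ and $w^0=(\frac12,\frac1{2n},\dots,\frac1{2n})$.

On $L$ we have $O=\cos(W(2)-W(1))$, and from now on $O$ denotes this random variable. Its only purpose is to exclude ties between minimizers. Write

$$
\bar s=\int_0^1s\,dt,\qquad\bar z=\int_Lz\,dt,\qquad\bar w=\int_Lw\,dt,
$$

$$
\gamma_0=\kappa Y_0(3)=\kappa\Big(\bar w_0-\frac{1+\bar s}4\Big),\qquad
\gamma_i=Y_i(3)=\bar w_i-\frac1{2n}+\epsilon_iO\quad(i\ge1).\tag{4.2}
$$

A superscript $k$ refers to the iterate $u^k$. In both parts of the theorem a small cost will require $\bar s$ close to $1$, and we shall show that $\bar s^k$ grows slowly. We need two lemmas and a proposition.

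**Lemma 4.2.** *Every control satisfies $\mathbb E|M(1)-\Pi M(1)|^2\le1/\nu$. Moreover, $\inf J\le1/(2\nu)$.*

*Proof.* Itô's formula gives $|M(1)|^2\le1+2\int_0^1\langle e,M\rangle s\,dW$. Hence

$$
|M(1)-\Pi M(1)|=(|M(1)|-1)^+\le\tfrac12(|M(1)|^2-1)^+\le\Big|\int_0^1\langle e,M\rangle s\,dW\Big|.
$$

Each coordinate of $M$ is driven for a time $1/\nu$, so $\mathbb E\langle e,M\rangle^2\le1/\nu$. The first claim follows from Itô's isometry.

For the second, take $s=1$ and, on $L$, take $z=\Pi M(1)$, $w_0=\frac12$ and $w_i=\frac1{2n}-\epsilon_iO$. Only the first term of (4.1) remains. ∎

Define $\zeta$ and $F$ on $[0,1]$ by

$$
\mathbb E[\bar z\mid\mathcal F_t]=\mathbb E\bar z+\int_0^t\zeta\,dW,\qquad F(t)=\lambda+\tfrac14\mathbb E[\gamma_0\mid\mathcal F_t].
$$

Note that $F\le\bar F:=\lambda+\kappa/4$.

**Lemma 4.3.** *In every run, the minimizer $v^k$ has the following components.*

*(a) On $[0,1]$, its $s$-component is the projection of $\langle e,\zeta^k\rangle+F^k$ onto $[0,1]$.*

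*(b) On $L$, its $z$-component is $\Pi M^k(1)$.*

*(c) On $L$, its $w$-component is the vertex of $\Sigma$ with index $i_k=\arg\min_i\gamma_i^k$. This index is almost surely unique and is $\mathcal F_2$-measurable.*

*Proof.* We label the components of the adjoint processes by the corresponding states. Equation (2.1) gives

$$
p^Z=Z,\qquad q^Z=1_L(M-z),\qquad p^{Y_i}(t)=\mathbb E[\gamma_i\mid\mathcal F_t].
$$

For $t\le2$ it also gives $p^M(t)=\mathbb E[M(1)-\bar z\mid\mathcal F_t]$, so $q^M=es-\zeta$ on $[0,1]$. Equation (2.2) gives $P^{ZZ}=I$ everywhere and $P^{MM}=I$ on $[0,2]$. Thus, for $a=(s',z',w')$,

$$
\Delta_u(t,a)=
\begin{cases}
\big(s-\langle e,\zeta\rangle-F\big)(s'-s)+\frac12(s'-s)^2, & t\in[0,1],\\[4pt]
\frac12|M(1)-z'|^2-\frac12|M(1)-z|^2+\sum_{i=0}^n\mathbb E[\gamma_i\mid\mathcal F_t](w_i'-w_i), & t\in L.
\end{cases}\tag{4.3}
$$

This proves (a) and (b).

Suppose that (c) holds before iteration $k$. Since the weights are deterministic, $\bar w^k$ is a function of $i_0,\dots,i_{k-1}$. It therefore takes finitely many values, and $\gamma^k$ is $\mathcal F_2$-measurable. So the conditional expectations in the second line of (4.3) can be dropped.

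By (4.2), a tie between two components of $\gamma^k$ forces $O$ to equal one of finitely many $\mathcal F_1$-measurable random variables. This has probability zero, because $O$ has no atoms and is independent of $\mathcal F_1$. Hence (c) follows by induction. ∎

For $j\le k$, define

$$
\pi(j,k)=\int_L\prod_{l=j}^{k-1}\big(1-\alpha_l(t)\big)dt.
$$

This is the fraction of $u^j$ on $L$ that survives in $u^k$. It is deterministic and nonincreasing in $k$, and $\pi(k,k)=1$. From (1.4) and Lemma 4.3 we get

$$
\bar z^k=\sum_{l<k}\big[\pi(l+1,k)-\pi(l,k)\big]\,\Pi M^l(1),\tag{4.4}
$$

$$
\sum_{i\notin\{i_j,\dots,i_{k-1}\}}\bar w_i^k\le\pi(j,k)\quad\text{almost surely}.\tag{4.5}
$$

A *block* is a set of consecutive iteration indices. Call a block with first index $j$ *anchored* if each of its indices $k$ satisfies at least one of the conditions

$$
\pi(j,k)\ge\tfrac18,\qquad F^k\le0\ \text{ almost everywhere}.
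$$

However long an anchored block is, $s$ can make only limited progress during it.

**Proposition 4.4.** *If $\{0,\dots,m-1\}$ is partitioned into $b$ anchored blocks, then*

$$
\mathbb E\bar s^k\le8\bar Fb+m\nu^{-1/2},\qquad 0\le k\le m.
$$

*Proof.* Write $\Pi M^l(1)=\mathbb E\Pi M^l(1)+\int_0^1\psi^l\,dW$, and put $\Xi_k=\sum_{l<k}|\psi^l-es^l|$. Lemma 4.2 and Itô's isometry give $\mathbb E\int_0^1\Xi_k\,dt\le k\nu^{-1/2}$.

Let $S_k$ be the least nonnegative constant such that $s^l\le S_k+\Xi_l$ on $[0,1]\times\Omega$ for all $l\le k$. Then $S_0=0$, and $S_k$ is nondecreasing. It suffices to show that $S_m\le8\bar Fb$.

For $l<k$ we have $\langle e,\psi^l\rangle\le S_l+\Xi_k$. Fix $j\le k$. The coefficients in (4.4) are nonnegative. Those with $l\ge j$ sum to $1-\pi(j,k)$, and the others sum to at most $\pi(j,k)$. Hence

$$
\langle e,\zeta^k\rangle\le\Xi_k+\pi(j,k)S_j+\big(1-\pi(j,k)\big)S_k.
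$$

The right side is nonnegative, and Lemma 4.3(a) gives

$$
s^{k+1}\le\max\big\{s^k,\ \langle e,\zeta^k\rangle+F^k\big\}.
$$

If $F^k\le0$, it follows that $S_{k+1}=S_k$. If $\pi(j,k)\ge\frac18$, it follows that

$$
S_{k+1}-S_j\le\max\big\{S_k-S_j,\ \tfrac78(S_k-S_j)+\bar F\big\}.
$$

By induction, $S_{k+1}-S_j\le8\bar F$ for every $k$ in an anchored block starting at $j$. Summing over the blocks completes the proof. ∎

*Proof of Theorem 4.1.* In both parts, divide $\{0,\dots,m-1\}$ into $\lceil m/\ell\rceil$ *windows*, each of at most $\ell$ consecutive indices. For each sample point, at least $n-\ell=\ell$ of the vertices $1,\dots,n$ are never selected during a given window.

**Part (i).** Choose

$$
\ell=\lceil2\sqrt m\,\rceil,\qquad\nu=10^4m^2,\qquad\kappa=\frac1{4n},\qquad\lambda=0.
$$

Then $\bar F=1/(16n)$ and $\gamma_0\ge-1/(8n)$. We claim that each window splits into at most two anchored blocks.

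Let $j$ be the first index of the window. Suppose that $\mathbb P(i_k=0)>0$ for some $k$ in it, and let $k^*$ be the last such index. On the event $\{i_{k^*}=0\}$ we have $\gamma_i^{k^*}\ge\gamma_0^{k^*}$, so

$$
\bar w_i^{k^*}\ge\frac1{2n}-\frac1{16n}-\frac1{8n}\ge\frac1{4n},\qquad i=1,\dots,n.
$$

Summing over $\ell$ unused vertices in (4.5) gives the deterministic inequality $\pi(j,k^*)\ge\ell/(4n)=\frac18$. Hence $\{j,\dots,k^*\}$ is anchored.

Put $j'=k^*+1$, or $j'=j$ if there is no such $k^*$. From $j'$ to the end of the window, the vertex $0$ is almost surely never selected. For these $k$, (4.5) gives $\bar w_0^k\le\pi(j',k)$. Whenever $\pi(j',k)<\frac18$, it follows that $\gamma_0^k\le0$, and so $F^k\le0$. The rest of the window is therefore anchored, which proves the claim.

By Proposition 4.4, for every $k\le m$,

$$
\mathbb E\bar s^k\le\frac1n\Big(\frac m\ell+1\Big)+\frac1{100}\le\frac18+\frac14+\frac1{100}<\frac12.
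$$

Put $x=\sum_{i\ge1}Y_i^k(3)=\frac12-\bar w_0^k$ and $y=Y_0^k(3)$. Then $x+y=(1-\bar s^k)/4$. The Cauchy–Schwarz and Jensen inequalities give

$$
J(u^k)\ge\frac1n\mathbb E\Big[\frac{x^2}2+\frac{y^2}8\Big]\ge\frac{\mathbb E(x+y)^2}{10n}\ge\frac1{640n}.
$$

Since $n\le6\sqrt m$, Lemma 4.2 yields

$$
\operatorname{gap}(u^k)\ge\frac{m^{-1/2}}{3840}-\frac{m^{-2}}{20000}\ge\frac{m^{-1/2}}{5000}.
$$

**Part (ii).** Choose

$$
\ell=\lceil m^{2/3}\rceil,\qquad\nu=\lceil10^4m^2/\theta\rceil,\qquad\kappa=0,\qquad\lambda=\frac{\theta m^{-1/3}}{200}.
$$

Now $\gamma_0=0$ and $\bar F=\lambda$. Call an index $k$ *late* if $\pi(j,k)<\frac18$, where $j$ is the first index of its window. The other indices of a window form an initial anchored block.

Let $k$ be late. By (4.5), almost surely some $i\ge1$ has $\bar w_i^k\le1/(8\ell)=1/(4n)$. Thus $\min_i\gamma_i^k\le-3/(16n)$. Also

$$
\sum_{i=0}^n\bar w_i^k\gamma_i^k\ge\sum_{i=1}^n\bar w_i^k\Big(\bar w_i^k-\frac9{16n}\Big)\ge-\frac{81}{1024n}.
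$$

Changing only the $w$-component in (4.3), we obtain

$$
|\mu(u^k)|\ge\mathbb E\Big[\sum_i\bar w_i^k\gamma_i^k-\min_i\gamma_i^k\Big]\ge\frac{111}{1024n}\ge\frac1{10n}.
$$

We have $J\ge0$ and $J(u^0)\le\lambda+1/(512n)$. Summing (1.5), with $T=3$, therefore gives

$$
\sum_{k\text{ late}}\|\alpha_k\|_1\le\frac{30n}\theta\Big(\lambda+\frac1{512n}\Big).\tag{4.6}
$$

Split the late indices of each window into consecutive blocks, closing a block at the first index where its sum of $\|\alpha_k\|_1$ exceeds $\frac78$. At most one block per window remains unclosed. All these blocks are anchored: if $k$ lies in one that starts at $j'$, then

$$
\pi(j',k)\ge1-\sum_{j'\le l<k}\|\alpha_l\|_1\ge\tfrac18.
$$

By (4.6), at most $(35n\lambda+1)/\theta$ blocks are closed. Each window contains at most two further blocks. Since $m/\ell+1\le2m^{1/3}$ and $n\le4m^{2/3}$, Proposition 4.4 gives, for $k\le m$,

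$$
\mathbb E\bar s^k\le16\lambda\Big(\frac m\ell+1\Big)+\frac{280n\lambda^2+8\lambda}\theta+\frac1{100}
\le0.16+0.028+0.04+0.01<\frac14.
$$

Hence $J(u^k)\ge\frac34\lambda$, while $\inf J\le1/(2\nu)\le\lambda/100$. Therefore

$$
\operatorname{gap}(u^k)\ge\tfrac23\lambda=\frac{\theta m^{-1/3}}{300}.\qquad∎
$$

### 4.2 An example with three states

For Algorithm 1 itself, growing dimension is unnecessary.

**Theorem 4.5.** *For every $m\ge1$ there are a problem satisfying Assumption 2.1 with $K=4$, three states and $U=[-4,4]$, and a control $u^0\in\mathcal U[0,T]$, for which Algorithm 1 gives*

$$
\operatorname{gap}(u^m)\ge\frac{m^{-1/3}}{300}.
$$

*Proof.* **Step 1: the problem.** Let $\lambda$ be the largest integer power of $2$ not exceeding $m^{-1/3}/28$. Put $h=\lambda^2$, $T=4$ and $L=[2,\frac52]$. Call the intervals $[2jh,(2j+1)h]$, $0\le j<1/(2h)$, *slots*. Their union $I\subset[0,1]$ has measure $\frac12$. Consider

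$$
dM=1_Iu\,dW,\qquad dZ=\sqrt2\,1_L(M-u)\,dW,\qquad dY=\tfrac141_{[3,4]}u\,dt,
$$

with $(M,Z,Y)(0)=(0,0,h)$, and

$$
J(u)=\tfrac12\mathbb E\Big[Z(4)^2+Y(4)^2+\lambda\int_{[0,3]\setminus L}u^2\,dt\Big].
$$

The control $-4h1_{[3,4]}$ has cost zero, so $\operatorname{gap}=J$.

Let $\tau$ be the first time at which $|\int_0^t1_I\,dW|=2$, and put $\phi(t)=1_I(t)1_{\{t\le\tau\}}$. Doob's inequality gives $\mathbb E\phi(t)^2\ge\frac78$ on $I$.

Let $\beta:I\to(0,1]$ be nondecreasing and constant on each slot. Then $\int_I\beta\phi\,dW$ is a combination of increments $\int_t^1\phi\,dW$ with nonnegative coefficients of sum at most one. Therefore

$$
\Big|\int_I\beta\phi\,dW\Big|\le4.\tag{4.7}
$$

For such a $\beta$, and a union $I'$ of an initial sequence of slots, consider the admissible control

$$
u=\frac{\beta\phi}{1+\lambda}\ \text{ on }I',\qquad u=\beta\phi\ \text{ on }I\setminus I',\qquad u=\int_I\beta\phi\,dW\ \text{ on }L,\tag{4.8}
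$$

with $u=0$ elsewhere. Let $u^0$ correspond to $\beta=1$ and $I'=\emptyset$.

We prove by induction that each of the first $m$ iterations preserves the form (4.8) and is of one of two types:

- (a) it adds the next slot to $I'$;
- (b) it starts with $|I'|>\frac14$, divides $\beta$ by $1+\lambda$ on $I'$, and resets $I'$ to $\emptyset$.

Suppose that the first $k\le m$ iterations are of these types, and write $u=u^k$. Each iteration of type (b) needs more than $1/(4h)$ new iterations of type (a), so at most $4hm$ have occurred. Hence

$$
\frac{\beta^2}{(1+\lambda)^2}\ge(1+\lambda)^{-(8hm+2)}\ge1-8m\lambda^3-2\lambda\ge\frac67.
$$

It follows that

$$
\varrho(t):=\frac{\beta(t)^2\,\mathbb E\phi(t)^2}{(1+\lambda)^2}\in\Big[\frac34,\ \frac1{(1+\lambda)^2}\Big],\qquad t\in I.\tag{4.9}
$$

**Step 2: the minimizer.** As in Lemma 4.3, we have $q^M=u-\beta\phi$ and $P^{MM}=1$ on $I$. Also $q^Z=\sqrt2\,1_L(M-u)$, $P^{ZZ}=1$ and $p^Y=h$. Up to terms independent of $a$, the function $\Delta_u(t,a)$ equals

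$$
\tfrac12(a-\beta\phi)^2+\tfrac\lambda2a^2\ \text{ on }I,\qquad (M(1)-a)^2\ \text{ on }L,\qquad\tfrac h4a\ \text{ on }[3,4],
$$

and $\frac\lambda2a^2$ elsewhere. Dividing $\beta$ by $1+\lambda$ on $I'$ preserves its monotonicity, so $|M(1)|\le4$ by (4.7). The unique minimizers on these four sets are thus $\beta\phi/(1+\lambda)$, $M(1)$, $-4$ and $0$. Consequently,

$$
r_u=\tfrac h2(1+\lambda)\varrho\ \text{ on }I\setminus I',\qquad r_u=h\int_{I'}\varrho\,dt\ \text{ on }L,\qquad r_u=h\ \text{ on }[3,4],
$$

and $r_u=0$ elsewhere. By (4.9), the threshold for eligibility satisfies

$$
\frac h4<\frac{|\mu(u)|}T\le\frac{5h}{16}.
$$

This has three consequences.

- The interval $[2,3]$, and every dyadic interval of length at least $2h$ inside $[0,2]$, has mean of $r_u$ at most $h/4$. None of them is eligible.
- Every slot in $I\setminus I'$ is eligible, because $r_u\ge3h/8$ there.
- Either all subintervals of $L$ are eligible or none is. Eligibility requires $|I'|>\frac14$, and it holds if $I'=I$.

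**Step 3: the accepted interval.** The first three candidates are $[0,4]$, $[2,4]$ and $[3,4]$. Each gives $Y(4)=h-1$ and is rejected, because

$$
\tfrac12(1-h)^2>\tfrac\lambda4+\tfrac{h^2}2\ge J(u^0)\ge J(u).
$$

For a spike variation on $L$ or on a single slot, both terms of $\mathcal R$ in (3.4) vanish. Such a candidate $E$ lowers the cost by $\int_Er_u\,dt\ge|E|\,|\mu(u)|/T$ and is accepted.

If $L$ is eligible, it is the candidate of length $\frac12$, and the iteration is of type (b).

Otherwise $I'\ne I$. For each dyadic length $d$ with $2h\le d\le\frac12$, the candidate is $[3,3+d]$. It changes the cost by

$$
\tfrac12(h-d)^2-\tfrac12h^2\ge0
$$

and is rejected, since $\mu(u)<0$. At length $h$, the candidate is the first slot of $I\setminus I'$, and the iteration is of type (a). This completes the induction.

Finally, (4.8) and (4.9) with $k=m$, together with $\lambda>m^{-1/3}/56$, give

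$$
J(u^m)\ge\frac\lambda2\int_I\varrho\,dt\ge\frac{3\lambda}{16}\ge\frac{m^{-1/3}}{300}.\qquad∎
$$

**Remark 4.6.** Our coefficients are piecewise constant in time, whereas [5] assumes continuity. Let $h'=1/\nu$ in Section 4.1 and $h'=h$ in Section 4.2, and put $\chi(t)=1-\cos(2\pi t/h')$. Multiply the drift and the running cost by $\chi$, and the diffusion by $\sqrt\chi$. The new coefficients are continuous and satisfy Assumption 2.1 with $K=8$.

The time change $t\mapsto\int_0^t\chi$ maps runs of the new problem to runs of the old one. It preserves $J$ and $\mu$, and it at most doubles $\|\alpha_k\|_1$. It also fixes the multiples of $h'$, which include the endpoints of every interval inspected in the proof of Theorem 4.5. All three lower bounds therefore hold with continuous coefficients, with $\theta$ replaced by $\theta/2$ in the construction and the bound of Theorem 4.1(ii).
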